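\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\begin{document}
\begin{center}
{\LARGE\textbf{A Short Proof of Nearly-Emergence\\[4pt] under Random Noise}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
We give a short proof of Shang's nearly-emergence theorem for a
discrete-time system of Cucker--Smale type with i.i.d.\ additive noise.
The proof is one induction against a deterministic geometric sequence.
Under weaker conditions on the time step and the initial state, it gives
the original number of iterations, rounded up to an integer, and a
probability bound at least as good. A supplementary claim of the original
theorem, that the positions settle for all later times, is false. We give
a counterexample and prove a finite-horizon replacement. The same
comparison treats three companion systems, one of which requires
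corrected constants.
\end{abstract}

\bigskip
\noindent{\Large\textbf{1. Introduction}}
\smallskip

A population of interacting agents can approach a common velocity, or a
common language, with no central control. Cucker and Smale \cite{CS1}
proved this for a model of flocking under conditions on the initial state
alone, and then for an abstract class of systems \cite{CS2}. Persistent
additive noise rules out exact agreement, so one asks instead how soon,
and with what probability, the agents come within a given tolerance.
Cucker and Mordecki \cite{CM} answered this for flocks. Shang \cite{S}
extended their work to four abstract systems, called I(D), II(D), I(C)
and II(C). Other stochastic flocking models are discussed in \cite{CDP}.

The principal result of \cite{S} is its Theorem 1, on system I(D). Its
proof follows \cite{CM} and uses the self-bounding method of \cite{CS1}.
One introduces a first exit time, derives a nonlinear inequality for the
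running maximum of the positions, and locates the roots of that
inequality in three regimes. One must then show that a discrete
trajectory cannot jump over the forbidden region, which costs extra
assumptions on the time step. Shorter arguments are known for flocks
without noise. Ha and Liu \cite{HL} use a Lyapunov functional in
continuous time. For models with delay, Dong, Ha and Kim \cite{DHK} fix a
confinement radius in advance and use induction and a geometric sum,
while Haskovec \cite{H} fixes a decay rate in advance and uses a
continuity argument.

Our purpose is to reduce the noisy theorem to a one-step estimate. We
borrow the choice of radius and rate in advance from \cite{DHK,H}, and
our invariant is modeled on the functional of \cite{HL}, with the
interaction strength frozen. We evaluate it on a \emph{deterministic}
geometric sequence in place of the random velocity, and we measure the
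noise against the same sequence. The invariant then passes from one step
to the next by two triangle inequalities, and the conditions on the noise
are independent events. No running maximum, root analysis, exit time or
stopping time is needed. The three regimes enter only in checking the
invariant at time zero. The whole proof is in Section 2.3 and uses no
outside result.

We obtain the emergence assertions of Theorems 1, 2 and 4 of \cite{S} in
full, each in a stronger form. Here iteration counts are rounded up to
integers, and continuous time runs over $t\ge0$, in finite dimension and
with continuous noise paths. Two things in \cite{S} are false as printed,
and we prove corrected versions instead. One is the supplement to its
Theorems 1 and 3 on the positions at all later times. The other is the
pair of time and noise constants in its Theorem 3. Counterexamples appear
in Sections 2.2 and 3.2.

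Section 2 treats discrete time and Section 3 continuous time, with the
theorems numbered as in \cite{S}. Section 4 concludes.

\bigskip
\noindent{\Large\textbf{2. Discrete-time emergence}}

\medskip
\noindent{\large\textbf{2.1 Models setup (I(D), II(D))}}
\medskip

Let $X$ and $\widetilde Y$ be normed spaces. For $k$ agents,
$\widetilde Y$ is the quotient of a product $Y^k$ by its diagonal, so
$\|y\|$ measures disagreement. In a flock, $x$ and $y$ are the relative
positions and velocities. The initial state $x[0]=x(0)$, $y[0]=y(0)$ is
deterministic. In this section $t,\tau,n$ are nonnegative integers, and
throughout $\vee$ denotes the maximum.

The first system, with time step $h>0$, is
$$
I(D):\qquad\left\{\begin{array}{l}
x[t+1]=x[t]+hJ(x[t],y[t]),\\
y[t+1]=S(x[t])y[t]+hH[t].
\end{array}\right.
$$
The maps $J:X\times\widetilde Y\to X$ and
$S:X\to\mathrm{End}(\widetilde Y)$ satisfy
\begin{equation}
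\|J(x,y)\|\le C(1+\|x\|)^\gamma\|y\|^\delta,\qquad
\|S(x)\|\le1-\frac{hG}{(1+\|x\|)^\beta},\label{JS}
\end{equation}
where $C,G,\delta>0$, $\beta\ge0$ and $0\le\gamma<1$. The $H[t]$ are
i.i.d., and $F(u):=P(\|H[t]\|\le u)$.

The second system, with time steps $h_1,h_2>0$, is
$$
II(D):\qquad\left\{\begin{array}{l}
x[t+1]=S_1(y[t])x[t]+h_1H_1[t],\\
y[t+1]=S_2(x[t])y[t]+h_2H_2[t].
\end{array}\right.
$$
For some $G_i>0$ and $\beta_i\ge0$, its linear operators satisfy
\begin{equation}
\|S_1(y)\|\le1-\frac{h_1G_1}{(1+\|y\|)^{\beta_1}},\qquad
\|S_2(x)\|\le1-\frac{h_2G_2}{(1+\|x\|)^{\beta_2}}.\label{SS}
\end{equation}
The two noise sequences are i.i.d.\ and independent of each other, and
$F_i(u):=P(\|H_i[t]\|\le u)$.

\smallskip
\noindent\textbf{Definition 1} (\cite{S})\textbf{.}\quad{\itshape A state
shows $\nu$-nearly-emergence if $\|y\|\le\nu$, and $\mu$-nearly-emergence
if $\|x\|\le\mu$.}

\medskip
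\noindent{\large\textbf{2.2 Main results}}
\medskip

For system I(D), write $s=\beta+\gamma$ and take from \cite{S} the
constants
$$
Q=1\vee\frac1\delta,\qquad a=\frac{2CQ}{G}\|y(0)\|^\delta,\qquad
b=1+\|x(0)\|,
$$
$$
U_0=\begin{cases}
(2a)^{1/(1-s)}\vee2b,&s<1,\\
b/(1-a),&s=1,\\
sb/(s-1),&s>1.
\end{cases}
$$
We also set
$$
\lambda=\frac{G}{2U_0^\beta},\qquad q=1-h\lambda,\qquad
r_t=\|y(0)\|q^t,\qquad d_t=aU_0^sq^{\delta t}.
$$
The number $r_t$ will bound $\|y[t]\|$, and $d_t$ will bound the distance
that $x$ has left to travel. For system II(D), set
$$
\mathcal H_1=\frac{G_1}{2(1+\|y(0)\|)^{\beta_1}},\qquad
\mathcal H_2=\frac{G_2}{2(1+\|x(0)\|)^{\beta_2}}.
$$

\smallskip
\noindent\textbf{Theorem 1.}\quad{\itshape In system I(D), let $h<1/G$,
$0<\nu<\|y(0)\|$ and $\mu>0$. Assume one of the following:

\noindent(i) $s<1$;\\
(ii) $s=1$ and $a<1$;\\
(iii) $s>1$ and $(as)^{-1/(s-1)}\,\frac{s-1}{s}\ge b$.

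\noindent Put
$$
T_0=\frac{2U_0^\beta}{hG}\ln\frac{\|y(0)\|}{\nu},\qquad
T_1=\frac{2U_0^\beta}{\delta hG}\ln\frac{aU_0^s}{\mu}.
$$
(a) With probability at least $F(\lambda\nu)^{\lceil T_0\rceil}$,
$\nu$-nearly-emergence occurs within $\lceil T_0\rceil$ iterations.

\noindent(b) For every $n$, with probability at least
$\prod_{t<n}F(\lambda r_t)$, we have both
$$
\|y[t]\|\le\nu\quad(T_0\le t\le n)\qquad\mbox{and}\qquad
\|x[\tau]-x[t]\|\le\mu\quad(T_1\le t<\tau\le n).
$$}

\noindent\textbf{Theorem 2.}\quad{\itshape In system II(D), let
$h_1<1/G_1$, $h_2<1/G_2$, $0<\mu<\|x(0)\|$ and $0<\nu<\|y(0)\|$. Put
$$
T_2=\frac1{h_1\mathcal H_1}\ln\frac{\|x(0)\|}\mu,\qquad
T_3=\frac1{h_2\mathcal H_2}\ln\frac{\|y(0)\|}\nu.
$$
For every $n\ge T_2\vee T_3$, with probability at least
$(F_1(\mathcal H_1\mu)F_2(\mathcal H_2\nu))^n$, we have both
$\|x[t]\|\le\mu$ for $T_2\le t\le n$ and $\|y[t]\|\le\nu$ for
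$T_3\le t\le n$.}

\medskip
The times $T_0,\dots,T_3$ are those of \cite{S}. Theorem 1(a) improves
the emergence assertion of \cite[Theorem 1]{S} in three ways. A second
upper bound on $h$ is dropped. A positive term proportional to $h$ is
removed from the right side of (iii). The noise threshold
$\mathcal H_0\nu$ of \cite{S}, where $\mathcal H_0=2^{-\beta}\lambda$, is
raised to $\lambda\nu$. Theorem 2 with $n=\lceil T_2\vee T_3\rceil$ gives
\cite[Theorem 2]{S}, with both tolerances met at the same instant.

Theorem 1 of \cite{S} also claims that, with probability at least
$F(\mathcal H_0\nu)^{T_0\vee T_1}$, one has $\|x[\tau]-x[t]\|\le\mu$ for
\emph{all} $\tau>t\ge T_0\vee T_1$. Part (b) replaces this claim, which
the next example refutes.

\smallskip
\noindent\textbf{Example 1.}\quad Let $X=\widetilde Y=\mathbb R$,
$J(x,y)=y$, $S\equiv\frac12$, $h=\beta=\frac12$, $C=G=\delta=1$,
$\gamma=0$, $x(0)=0$ and $y(0)=1$. Then (i) holds, $U_0=16$, and the step
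restriction of \cite{S} reads $h<\min\{1,16\}$. Fix $\nu\in(0,1)$, put
$\varepsilon=\mathcal H_0\nu$, and let $H[t]=\pm\varepsilon$ with
independent fair signs. Then $F(\mathcal H_0\nu)=1$. Since
$|2y[t+1]-y[t]|=\varepsilon$, one of $|y[t]|$, $|y[t+1]|$ is at least
$\varepsilon/3$. So one of any two consecutive steps of $x$ has length at
least $\varepsilon/6$. For $\mu<\varepsilon/6$, the event claimed to have
probability one is empty.

\smallskip
The proofs in \cite{S} treat the iteration counts as integers, and the
ceilings only make this explicit. They cannot be omitted. In Example 1,
take $\nu$ so close to $1$ that $T_0<1$; one iteration is still needed.
If the noise is changed to $0$ or $10$ with equal probabilities, that
iteration succeeds with probability $\frac12<F(\mathcal H_0\nu)^{T_0}$.

\medskip
\noindent{\large\textbf{2.3 Proof of Theorem 1}}
\medskip

\noindent\textbf{Proposition 1.}\quad{\itshape Under the hypotheses of
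Theorem 1, suppose that $\|H[t]\|\le\lambda r_t$ for $t<n$. Then
$\|y[t]\|\le r_t$ and $\|x[\tau]-x[t]\|\le d_t$ for $t\le\tau\le n$.}

\medskip
\noindent\textbf{Proof}. Since $U_0\ge1$, we have $0<2h\lambda<1$. Also
$1-q\le Q(1-q^\delta)$, because $q^\delta\le q$ if $\delta\ge1$, and
$q^\delta\le1-\delta(1-q)$ by concavity if $\delta<1$. We show by
induction on $t\le n$ that
\begin{equation}
\|y[t]\|\le r_t,\qquad 1+\|x[t]\|+d_t\le U_0.\label{inv}
\end{equation}

At $t=0$ we need $b/U_0+aU_0^{s-1}\le1$. The two terms are at most
$\frac12$ and $\frac12$ in case (i), $1-a$ and $a$ in case (ii), and
$1-\frac1s$ and $\frac1s$ in case (iii).

If (\ref{inv}) holds at some $t<n$, then $1+\|x[t]\|\le U_0$, and
(\ref{JS}) gives
\begin{align}
\|y[t+1]\|&\le(1-2h\lambda)r_t+h\lambda r_t=r_{t+1},\nonumber\\
\|x[t+1]-x[t]\|&\le hCU_0^\gamma r_t^\delta=\frac{1-q}{Q}\,d_t
\le d_t-d_{t+1}.\label{step}
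\end{align}
Hence (\ref{inv}) holds at $t+1$. Finally, (\ref{step}) telescopes to
$\|x[\tau]-x[t]\|\le d_t-d_\tau\le d_t$. $\Box$

\medskip
\noindent\textbf{Proof of Theorem 1}. The $r_t$ are deterministic, so the
noise hypothesis of Proposition 1 holds with probability
$\prod_{t<n}F(\lambda r_t)$. Since $q\le e^{-h\lambda}$, we have
$r_t\le\nu$ for $t\ge T_0$ and $d_t\le\mu$ for $t\ge T_1$. This proves
(b). For (a), let $n$ be the least integer with $r_n\le\nu$. Then
$n\le\lceil T_0\rceil$, each of the $n$ factors is at least
$F(\lambda\nu)$, and Proposition 1 gives $\|y[n]\|\le\nu$. $\Box$

\medskip
\noindent\textbf{Remark 1.}\quad The induction uses the bound on $H[t]$
only after $\|y[t]\|\le r_t$ is known. It therefore works unchanged under
the hypothesis $\|H[t]\|\le\lambda(r_t\vee\|y[t]\|)$. If this holds for
all $t$, then $\|x[\tau]-x[t]\|\le\mu$ for all $\tau>t\ge T_1$. If $X$ is
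also complete, $x[t]$ has a limit $\hat x$ with
$\|x[t]-\hat x\|\le d_t$. This recovers the deterministic result
\cite[Proposition 3]{S}, including its infinite-horizon part.

\medskip
\noindent{\large\textbf{2.4 Proof of Theorem 2}}
\medskip

With the stated probability, $\|H_1[t]\|\le\mathcal H_1\mu$ and
$\|H_2[t]\|\le\mathcal H_2\nu$ for all $t<n$. On this event we claim
that, for $t\le n$,
$$
\|x[t]\|\le u_t:=\mu\vee\|x(0)\|(1-h_1\mathcal H_1)^t,\qquad
\|y[t]\|\le v_t:=\nu\vee\|y(0)\|(1-h_2\mathcal H_2)^t.
$$
This is clear at $t=0$. If it holds at $t<n$, then
$\|y[t]\|\le\|y(0)\|$, so (\ref{SS}) gives
$$
\|x[t+1]\|\le(1-2h_1\mathcal H_1)u_t+h_1\mathcal H_1\mu
\le(1-h_1\mathcal H_1)u_t\le u_{t+1}.
$$
The estimate for $y$ is symmetric. Finally, $u_t=\mu$ for $t\ge T_2$ and
$v_t=\nu$ for $t\ge T_3$. $\Box$

\bigskip
\noindent{\Large\textbf{3. Continuous-time emergence}}

\medskip
\noindent{\large\textbf{3.1 Models setup (I(C), II(C))}}
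\medskip

Now $X$ and $\widetilde Y$ are finite-dimensional inner product spaces
and $t\ge0$ is real. All coefficients are locally Lipschitz, and all
noises have continuous paths. The first system is
$$
I(C):\qquad x'=J(x,y),\qquad y'=-L_xy+H(t),
$$
where $L_x$ is linear and, for $C,K,\delta>0$, $\beta\ge0$ and
$0\le\gamma<1$,
\begin{equation}
\|J(x,y)\|\le C(1+\|x\|^2)^{\gamma/2}\|y\|^\delta,\qquad
\langle L_xy,y\rangle\ge\frac{K\|y\|^2}{(1+\|x\|^2)^\beta}.\label{JL}
\end{equation}
The discrete symbols $h$ and $G$ remain in two formulas of
\cite[Section 3]{S}. We read them as $1$ and $K$, as the proofs there do.

The second system is
$$
II(C):\qquad x'=-L_{1y}x+H_1(t),\qquad y'=-L_{2x}y+H_2(t),
$$
where $H_1,H_2$ are independent and, for $K_i>0$ and $\beta_i\ge0$, the
linear operators satisfy
$$
\langle L_{1y}x,x\rangle\ge\frac{K_2\|x\|^2}{(1+\|y\|^2)^{\beta_2}},\qquad
\langle L_{2x}y,y\rangle\ge\frac{K_1\|y\|^2}{(1+\|x\|^2)^{\beta_1}}.
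$$
Let $F(u,T)\in[0,1]$ be a lower bound for
$P(\max_{[0,T]}\|H\|\le u)$, and let $F_1,F_2$ be such bounds for
$H_1,H_2$.

\medskip
\noindent{\large\textbf{3.2 Main results}}
\medskip

For system I(C), put
$$
p=\frac2{1-\gamma},\qquad\alpha=p\beta,\qquad
A=\frac{(1-\gamma)C\|y(0)\|^\delta}{\delta K}.
$$
In this notation the constants of \cite{S} are
$$
a=2^{p-1+\alpha}A^p,\quad b=2^{p-1}(1+\|x(0)\|^2),\quad
U_0=\begin{cases}
(2a)^{1/(1-\alpha)}\vee2b,&\alpha<1,\\
b/(1-a),&\alpha=1,\\
(a\alpha)^{-1/(\alpha-1)},&\alpha>1.
\end{cases}
$$
For a rate $\lambda>0$, define
$$
V_\lambda=\Big((1+\|x(0)\|^2)^{1/p}+\frac{AK}\lambda\Big)^p,\qquad
\eta_\lambda=\frac K{V_\lambda^\beta}-\lambda,
$$
and call $\lambda$ \emph{admissible} if $\eta_\lambda>0$. For system
II(C), put
$$
\mathcal H_1=\frac{K_2}{2(1+\|y(0)\|^2)^{\beta_2}},\qquad
\mathcal H_2=\frac{K_1}{2(1+\|x(0)\|^2)^{\beta_1}}.
$$

\smallskip
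\noindent\textbf{Theorem 3.}\quad{\itshape System I(C) has a unique
solution on $[0,\infty)$. Let $0<\nu<\|y(0)\|$.

\noindent(a) Let $\lambda$ be admissible,
$r(t)=\|y(0)\|e^{-\lambda t}$ and $T>0$. With probability at least
$F(\eta_\lambda r(T),T)$,
$$
\|y(t)\|\le r(t),\qquad
\|x(\tau)-x(t)\|\le\frac{CV_\lambda^{\gamma/2}}{\delta\lambda}\,r(t)^\delta
\qquad(0\le t\le\tau\le T).
$$
In particular, $\nu$-nearly-emergence occurs by time
$T_0=\lambda^{-1}\ln(\|y(0)\|/\nu)$ with probability at least
$F(\eta_\lambda\nu,T_0)$.

\noindent(b) Assume (i) $\alpha<1$, or (ii) $\alpha=1$ and $a<1$, or
(iii) $\alpha>1$ and $U_0\frac{\alpha-1}\alpha>b$. If $\beta>0$, every
$\lambda\in[K(2U_0)^{-\beta},KU_0^{-\beta})$ is admissible, and
$\eta_\lambda\ge KU_0^{-\beta}-\lambda$. If $\beta=0$, every
$\lambda\in(0,K)$ is admissible, and $\eta_\lambda=K-\lambda$.}

\medskip
\noindent\textbf{Theorem 4.}\quad{\itshape System II(C) has a unique
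solution on $[0,\infty)$. Let $0<\mu<\|x(0)\|$ and $0<\nu<\|y(0)\|$, and
put $T_2=\mathcal H_1^{-1}\ln(\|x(0)\|/\mu)$ and
$T_3=\mathcal H_2^{-1}\ln(\|y(0)\|/\nu)$. For every $T\ge T_2\vee T_3$,
with probability at least $F_1(\mathcal H_1\mu,T)F_2(\mathcal H_2\nu,T)$,
we have both $\|x\|\le\mu$ on $[T_2,T]$ and $\|y\|\le\nu$ on $[T_3,T]$.}

\medskip
With $T=T_2\vee T_3$, Theorem 4 gives both kinds of nearly-emergence,
where \cite[Theorem 4]{S} gives at least one of them.

Conditions (i)--(iii) of Theorem 3 are those of \cite[Theorem 3]{S}, but
the conclusion differs in two respects. First, the bound on $x$ has a
finite horizon. This is necessary: for $J(x,y)=y$, $L_x\equiv1$ and any
constant nonzero noise, $x$ is unbounded. Second, \cite{S} uses the time
$2K^{-1}(U_0-1)^\beta\ln(\|y(0)\|/\nu)$ and the noise threshold
$\mathcal H_0\nu$, where $\mathcal H_0=\frac12K(2U_0)^{-\beta}$. When
$\beta=0$ or $\beta\ge1$, the choice $\lambda=K/(2U_0^\beta)$ recovers
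these with $U_0$ in place of $U_0-1$. In general the printed constants
fail.

\smallskip
\noindent\textbf{Example 2.}\quad Let $X=\widetilde Y=\mathbb R$, $K=1$,
$\gamma=0$, $\beta=\frac1{100}$, $\delta>1$ and $C=3\delta$. Take
$J=C|y|^\delta$, $L_x=(1+x^2)^{-\beta}$, $x(0)=3$ and $y(0)=1$. For every
$\delta$, case (i) holds with $A=3$, $U_0=40$ and
$\mathcal H_0=\frac12\cdot80^{-\beta}>\frac25$. With the constant noise
$H\equiv\varepsilon:=\mathcal H_0\nu$, the printed theorem says that $y$
reaches $\nu$ by time $T=2\cdot39^\beta\ln(1/\nu)$. Since
$\frac12(80^{-\beta}+39^{-\beta})\ge3120^{-\beta/2}>65^{-\beta}$, we can
fix $\nu<1$ such that
$$
\varepsilon>\tfrac25,\qquad
0<\rho:=65^{-\beta}-\varepsilon<\tfrac12\cdot39^{-\beta}.
$$
As $L_x\le1$, the function $e^{-(1-\varepsilon)t}$ is a subsolution of
the linear equation for $y$. Hence $y(t)\ge e^{-(1-\varepsilon)t}$ and
$x(t)\ge3+\frac3{1-\varepsilon}(1-e^{-\delta(1-\varepsilon)t})$. So
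$x(t)\ge8$ for $t\ge c/\delta$, with $c$ independent of $\delta$. From
then on $L_x\le65^{-\beta}$, and the same comparison gives
$y(t)\ge e^{-c/\delta-\rho t}$ for all $t\ge0$. But $e^{-\rho T}>\nu$, so
for large $\delta$ we have $y>\nu$ throughout $[0,T]$.

\medskip
\noindent{\large\textbf{3.3 Proof of Theorem 3}}
\medskip

The induction is replaced by a form of Gronwall's inequality and a
continuity argument of the kind used in \cite{H}.

\smallskip
\noindent\textbf{Proposition 2.}\quad{\itshape Let $\lambda,\eta,m\ge0$.
Suppose that $z$ is $C^1$ on $[0,T]$, that $z'=-M(t)z+g(t)$ with $M(t)$
linear, and that $\langle M(t)z,z\rangle\ge(\lambda+\eta)\|z\|^2$. Put
$r(t)=m\vee\|z(0)\|e^{-\lambda t}$. If $\|g\|\le\eta r$ on $[0,T]$, then
$\|z\|\le r$ on $[0,T]$.}

\medskip
\noindent\textbf{Proof}. Write $D^+$ for the right derivative. Both where
$z\ne0$ and where $z=0$,
\begin{equation}
D^+\|z\|\le-(\lambda+\eta)\|z\|+\|g\|.\label{dini}
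\end{equation}
Also $D^+r\ge-\lambda r$. Thus the continuous function
$e^{(\lambda+\eta)t}(\|z\|-r)$ has nonpositive right derivative, and it
is nonpositive at $0$. $\Box$

\medskip
\noindent\textbf{Proof of Theorem 3}. Let $w=(1+\|x\|^2)^{1/p}$. By
(\ref{JL}),
\begin{equation}
w'\le(1-\gamma)C\|y\|^\delta.\label{w}
\end{equation}
As in (\ref{dini}), $D^+\|y\|\le\|H\|$. So $y$, and then $x$, are bounded
on bounded time intervals, and the unique local solution is global.

(a) With the stated probability, $\|H\|\le\eta_\lambda r(T)\le
\eta_\lambda r$ on $[0,T]$. Note that $w(0)^p<V_\lambda$. If
$w^p\le V_\lambda$ on $[0,t]\subset[0,T]$, then Proposition 2 with $m=0$
and $\eta=\eta_\lambda$ gives $\|y\|\le r$ there, and (\ref{w}) gives
$$
w(t)<w(0)+AK/\lambda=V_\lambda^{1/p}.
$$
So $w^p$ never reaches $V_\lambda$ on $[0,T]$, and $\|y\|\le r$
throughout. Integrating $\|x'\|\le CV_\lambda^{\gamma/2}r^\delta$ gives
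the bound on $x$. For the last statement take $T=T_0$.

(b) The case $\beta=0$ is immediate. Otherwise, the check at $t=0$ in
Proposition 1, with $\alpha$ for $s$, gives $b+aU_0^\alpha\le U_0$. For
$\lambda\ge K(2U_0)^{-\beta}$, convexity of $u\mapsto u^p$ then yields
$$
V_\lambda\le2^{p-1}\big(1+\|x(0)\|^2+A^p(2U_0)^\alpha\big)
=b+aU_0^\alpha\le U_0.
$$
Hence $\eta_\lambda\ge KU_0^{-\beta}-\lambda$. $\Box$

\medskip
\noindent{\large\textbf{3.4 Proof of Theorem 4}}
\medskip

The unique local solution is global, because $D^+\|x\|\le\|H_1\|$ and
$D^+\|y\|\le\|H_2\|$. With the stated probability,
$\|H_1\|\le\mathcal H_1\mu$ and $\|H_2\|\le\mathcal H_2\nu$ on $[0,T]$.
On this event both $\|x\|$ and $\|y\|$ have negative derivative at $0$,
as in (\ref{dini}). As long as neither has exceeded its initial value,
Proposition 2 applies to each equation with
$\lambda=\eta=\mathcal H_i$ and gives
$$
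\|x(t)\|\le\mu\vee\|x(0)\|e^{-\mathcal H_1t},\qquad
\|y(t)\|\le\nu\vee\|y(0)\|e^{-\mathcal H_2t}.
$$
For $t>0$ these bounds are strictly below the initial values. So neither
norm can return to its initial value in $(0,T]$, and the bounds hold on
all of $[0,T]$. They equal $\mu$ for $t\ge T_2$ and $\nu$ for $t\ge T_3$,
respectively. $\Box$

\bigskip
\noindent{\Large\textbf{4. Conclusion}}
\smallskip

For $h<1/G$, the nearly-emergence bound for system I(D) rests on the
single inequality $b+aU_0^{\beta+\gamma}\le U_0$. It says that a region
on which the contraction rate is known has room for the whole remaining
motion of $x$. Each step preserves this property while the noise stays
below a fixed geometric sequence, and independence gives the probability
of that event. Similar comparisons handle the other three systems. All
our bounds concern the period during which the noise is controlled, and
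Example 1 shows that persistent noise can keep the positions from
settling afterwards.

\end{document}
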